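# Loss Spikes at Every Small Learning Rate: Deep Linear Networks under Zero Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deep linear networks that learn a halfspace with zero margin under the logistic loss. Gradient flow converges quickly on this problem. We prove that at depth $N\ge3$, no small constant learning rate $\eta$ reproduces this behavior. For any widths, and for all but an exponentially small part of any compact set of initializations on which the flow succeeds, the loss falls to order $\eta^{N/(N-2)}$ and then jumps to order at least $\eta^{-N/(N-2)}$. The classification error returns to a constant. For learning rates $\eta n^{-\gamma}$ with $0\le\gamma<1$, the jump occurs exactly when $\gamma<1/2-1/N$. These results need no symmetry of the data, and the jump persists for polynomially large samples. For spherically symmetric data and rank-one layers, we also show that at every constant learning rate the loss almost never converges to zero.

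## 1 Introduction

Much of the theory of deep classifiers is developed for gradient flow, with the expectation that gradient descent behaves similarly once the learning rate is small. On a fixed separable dataset this expectation is well supported: the weights diverge, the loss vanishes, and the predictor converges in direction [2, 3, 4, 5]. For logistic regression, even a large learning rate causes only temporary oscillation [6, 7]. These results all use a positive margin.

Large datasets have very small margins, so Lin and Zhang [1] proposed studying the population loss, where the margin is zero. For spherically symmetric data, they showed that gradient descent on a linear predictor converges in direction at every constant learning rate. They also showed that gradient flow on a balanced deep linear network aligns faster still. Gradient descent on deep networks was left open. Their two results suggest that it should converge as well, at least for small learning rates.

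We find instead that gradient descent learns the target accurately and then abruptly loses it. A smaller learning rate delays this event and raises the loss it is guaranteed to reach. Our contributions are arranged as follows.

- Section 3 describes the dynamics near the target for any widths, without balanced initialization or spherical symmetry. The curvature of the objective grows without bound along gradient flow.
- Section 4 gives the main result. For learning rates $\eta(n+1)^{-\gamma}$ with $\eta$ small, the exponent $\gamma_*=1/2-1/N$ is a sharp threshold. If $\gamma_*\le\gamma<1$, descent converges at the rate of the flow (Theorem 1). If $\gamma<\gamma_*$, then at a time of explicit order $n_*$ the loss jumps from $O(n_*^{-1/2})$ to $\Omega(n_*^{1/2})$, and the angle to the target jumps from $O(1/n_*)$ to a constant (Theorem 2). The jump also occurs on finite samples (Corollary 1).
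- Section 5 shows that the instability need not be a single event. For spherically symmetric data and rank-one layers, at any constant learning rate, almost every trajectory that converges to the target direction has unbounded loss (Theorem 3).

### 1.1 Related Work

**Directional Convergence with and without a Margin.** Ji and Telgarsky [3] prove alignment for deep linear networks on finite separable data, under gradient flow or suitably decreasing learning rates. The works [4, 5] treat homogeneous networks after the data have been fitted. Without a margin, the loss decays only like the inverse of the logit scale. This boundary effect underlies the power laws in [8, 9], and we use it too.

**Edge of Stability and Loss Spikes.** Cohen et al. [10] observed that the curvature rises to $2/\eta$ and then stays near that value. Self-stabilization [11] and central flows [12] explain this through small oscillations that reduce the curvature. See [14, 15] for classification models. Catapults [13] arise when the learning rate is too large at initialization. Gao et al. [16] prove delayed spikes in batch-normalized linear models, and Marion [17] models the spike at the onset of instability.

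The closest idea is the delayed loss of stability in analytic systems, due to Neishtadt [18] and studied for period doubling by Baesens [19]. Itin [20] applies it to optimizers, using a model map whose minimum stays fixed while the curvature is swept slowly. Our Lemma 6 is Neishtadt's iteration, reproved in the form we need. In our problem the sweep is produced by training, the valley moves, and several directions can be unstable. To our knowledge, no earlier result proves spikes of diverging height from generic initialization at all small learning rates, or identifies the decay that prevents them.

## 2 Preliminaries

Inputs $x\in\mathbb R^d$, $d\ge2$, have labels $y=\operatorname{sgn}(v^\top x)$. We choose coordinates so that $v=e_1$. A network of depth $N\ge3$ is a tuple $W=(W_1,\dots,W_N)$ with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, $d_0=d$ and $d_N=1$. The hidden widths are arbitrary. With $\ell(z)=\ln(1+e^{-z})$, set
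$$w(W)=(W_N\cdots W_1)^\top,\qquad L(w)=\mathbb E\,\ell(y\,w^\top x),\qquad F(W)=L(w(W)).$$
We compare two methods.

- **Gradient flow:** $\dot W(t)=-\nabla F(W(t))$.
- **Gradient descent:** $W(n+1)=W(n)-\eta_n\nabla F(W(n))$, where $\eta_n=\eta(n+1)^{-\gamma}$ and $0\le\gamma<1$. We put $t_n=\sum_{k<n}\eta_k$.

**Notation.** Write $w=(R,\zeta)$ with $R=v^\top w$ and $\zeta\in\mathbb R^{d-1}$. For $R>0$, put $\rho=R^{1/N}$. The angle between $w$ and $v$ is $\theta$, taken to be $\pi/2$ if $w=0$. The Jacobian of $W\mapsto w$ is $J$, and $J_\zeta$ consists of its last $d-1$ rows. Vectors and parameter tuples carry the Euclidean norm, and linear maps the operator norm.

A superscript $+$ denotes the next iterate, and $\Delta$ the increment. Positive constants $c,C$ may change between lines. Except in Appendix C, they do not depend on $\eta$ or $n$. We write $a\asymp b$ if $cb\le a\le Cb$.

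## 3 Deep Linear Networks near the Target

### 3.1 Data Distributions with Zero Margin

The next assumption is in force throughout. Proofs for this section are in Appendix A.

**Assumption 1.** One of the following holds.

(a) $x=\Sigma^{1/2}\tilde x$, where $\Sigma\succ0$ and $\tilde x$ is spherically symmetric with finite second moment. The coordinate $\tilde x_1$ has a density that is continuous and positive at $0$.

(b) $x$ has a compactly supported $C^\infty$ density that does not vanish identically on $v^\perp$.

Case (a) includes all nondegenerate centered Gaussians and the uniform distributions on spheres and balls. Split $L=L_0+L_1$, where
$$L_0(w)=\mathbb E\max\{0,-y\,w^\top x\},\qquad L_1(w)=\mathbb E\,\ell(|w^\top x|).$$

**Proposition 1.** There are a matrix $A\succ0$, a vector $g$, and numbers $\kappa,r_0>0$ with the following properties.

1. $L_0$ is positively homogeneous of degree one, smooth off the origin, and positive at every unit vector other than $v$. Also $L_0(v)=0$, $\nabla L_0(v)=0$ and $\nabla^2L_0(v)=\operatorname{diag}(0,A)$.
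2. $\|D^jL_1(w)\|\le C\|w\|^{-1-j}$ for $\|w\|\ge1$ and $j\le3$. As $R\to\infty$, we have $RL_1(Rv)\to\kappa$ and $R^2\nabla L_1(Rv)\to(-\kappa,g)$.
3. $L$ extends holomorphically to $\{|R|>1/r_0,\ |\arg R|<r_0,\ \|\zeta\|<r_0\}$. There $|L|\le C/|R|$ and $\|\nabla L(Rv)\|\le C/|R|^2$.

We write $\lambda=\|A\|$, and $\lambda_{\min}$ for the least eigenvalue of $A$.

### 3.2 One Step of the Dynamics

Let $\mathcal B$ be the compact set of networks $W_k=q_kq_{k-1}^\top$, where the $q_k$ are unit vectors, $q_0=v$ and $q_N=1$. Define
$$\operatorname{imb}(W)=\max_k\|W_{k+1}^\top W_{k+1}-W_kW_k^\top\|,\qquad \operatorname{dev}(W)=\operatorname{dist}(W/\rho,\mathcal B)+1/R.$$
The first sentence of the next lemma is the known balancedness property [21, 22].

**Lemma 1.** Gradient flow preserves $\operatorname{imb}$, and a descent step increases it by at most $\|\Delta W\|^2$. If $\operatorname{imb}(W)$ stays bounded and $\|W\|\to\infty$, then $\|w\|\asymp\|W\|^N$. If also $\theta\to0$, then $\operatorname{dev}(W)\to0$.

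We measure the misalignment by
$$\xi=R\zeta+A^{-1}g.$$

**Lemma 2.** For a step with learning rate $\eta$, put $s=\eta\rho^{N-2}$ and $\tau=s(1+\|\xi\|)/R^2$. As $\operatorname{dev}(W)+\tau\to0$, we have $\|\Delta W\|\le C\rho\tau$ and
$$\Delta R=\frac sR\big(N\kappa+o(1+\|\xi\|)\big),\qquad \xi^+=(I-sA)\xi+s\cdot o(1+\|\xi\|).\tag{1}$$

Thus the curvature across the target direction is about $\rho^{N-2}A$, which grows with the weights because $N\ge3$.

### 3.3 Gradient Flow

Let $\mathcal U$ be the open set of initializations from which gradient flow reaches a loss below $L(0)=\ln2$ at some time. By the next result, $\mathcal U$ is exactly the set on which the flow succeeds.

**Proposition 2.** If $W(0)\in\mathcal U$, then
$$L(w(t))\sim\kappa\big((N+2)\kappa t\big)^{-N/(N+2)},\qquad \theta(t)=O(t^{-2N/(N+2)}).$$

## 4 Gradient Descent

Proofs for this section are in Appendix B. Fix a compact set $\mathcal K\subset\mathcal U$, let $B=\max_{\mathcal K}\operatorname{imb}$, and define the tube
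$$\mathcal T=\{W:\ \operatorname{imb}(W)\le B+2,\quad R\ge\underline R,\quad \|\xi\|\le1\}.$$
By Lemma 1, we can choose $\underline R$ so large that on $\mathcal T$, for learning rates at most $1$, both terms $o(1+\|\xi\|)$ in (1) are at most $\min\{\kappa,\lambda_{\min}\}/10$. Inside $\mathcal T$ we have $L\sim\kappa/R$ and $\theta=O(R^{-2})$.

**Lemma 3.** The set $\mathcal K$ is a finite union of compact pieces, on each of which the following holds for small $\eta$. There is $n_0\ge1/\eta$ with $W(n_0)\in\mathcal T$, and the map $W(0)\mapsto W(n_0)$ is bi-Lipschitz uniformly in $\eta$.

Let $n_e\le\infty$ be the first $n\ge n_0$ with $\|\xi_n\|>1$. Then $W(n)\in\mathcal T$ for $n_0\le n<n_e$. For $n_0\le n\le n_e$ we have $\operatorname{imb}(W(n))\le B+2$ and, uniformly,
$$\rho_n^{N+2}\asymp t_n,\qquad \frac{s_n}{R_n^2}\asymp\frac1n,\qquad \frac{\rho_n^{N+2}}{t_n}\to(N+2)\kappa\quad\text{as }t_n\to\infty.\tag{2}$$

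Here $s_n=\eta_n\rho_n^{N-2}$. It follows that $s_n\asymp\eta^{2N/(N+2)}n^\omega$, where
$$\omega=\frac{2N}{N+2}(\gamma_*-\gamma),\qquad \gamma_*=\frac12-\frac1N.$$

### 4.1 Fast Decay

**Theorem 1.** Let $\gamma_*\le\gamma<1$. For all small $\eta$ and every $W(0)\in\mathcal K$, the iterates remain in $\mathcal T$ from time $n_0$ on, and
$$L(w(n))\sim\kappa\big((N+2)\kappa t_n\big)^{-N/(N+2)},\qquad\theta(n)=O\big(t_n^{-2N/(N+2)}\big).$$

### 4.2 Constant or Slowly Decaying Learning Rates

Now let $0\le\gamma<\gamma_*$. Define $n_*$ by
$$\lambda\,\eta n_*^{-\gamma}\left(\frac{(N+2)\kappa\,\eta n_*^{1-\gamma}}{1-\gamma}\right)^{\frac{N-2}{N+2}}=2.$$
Then $\bar\eta:=\eta n_*^{\gamma_*-\gamma}$ is independent of $\eta$. For each fixed $M$, Lemma 3 gives, as $\eta\to0$,
$$s_n=\bar s_n+o(1),\qquad \bar s_n:=\frac2\lambda\Big(\frac n{n_*}\Big)^\omega,\qquad n_0\le n\le\min\{n_e,Mn_*\}.\tag{3}$$
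So the tube becomes unstable at time $n_*$.

An oscillation that started immediately could be stopped at small amplitude by self-stabilization. The next lemma shows that the exit always comes too late for that. The lemma after it shows that nearly all trajectories do exit.

**Lemma 4.** For every $M\ge2$ there are $c,C>0$ such that the following holds for small $\eta$. If $n_e\le Mn_*$, then $n_e>(1+c)n_*$, and some $n\in[n_e,n_e+C\ln n_*]$ satisfies $R_n\asymp\sqrt{n_*}$ and $\|\zeta_n\|\ge cR_n$.

**Lemma 5.** There is $M$ such that, for small $\eta$, the initializations in $\mathcal K$ with $n_e>Mn_*$ have Lebesgue measure at most $e^{-n_*}$.

**Theorem 2.** Let $N\ge3$ and $0\le\gamma<1/2-1/N$, and let $\mathcal K\subset\mathcal U$ be compact. There are $c,C>0$ such that the following holds for every sufficiently small $\eta$.

1. For every $W(0)\in\mathcal K$ and every $n\in[n_*/2,(1+c)n_*]$,
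$$L(w(n))\le Cn_*^{-1/2},\qquad\theta(n)\le C/n_*.$$
2. For every $W(0)\in\mathcal K$ outside a set of measure at most $e^{-n_*}$, there is $n\in[(1+c)n_*,Cn_*]$ with
$$L(w(n))\ge c\,n_*^{1/2},\qquad\theta(n)\ge c,\qquad\mathbb P\big(y\,w(n)^\top x<0\big)\ge c.$$

**Remark 1.** For a constant learning rate, $n_*\asymp\eta^{-2N/(N-2)}$. At depth four, for example, the loss is $O(\eta^2)$ after about $\eta^{-4}$ steps and then rises to $\Omega(\eta^{-2})$. By Lemma 4, the rise takes only $O(\ln(1/\eta))$ steps.

**Remark 2.** Draw $W(0)$ from any fixed distribution with a density. Exhausting $\mathcal U$ by compact sets shows that, conditionally on the success of gradient flow, $\sup_nL(w(n))\to\infty$ in probability as $\eta\to0$.

The jump also occurs on finite datasets, which have a positive margin.

**Corollary 1.** Suppose also that $x$ is bounded. Run full-batch gradient descent on the empirical loss of at least $n_*^5$ independent samples. With probability tending to one as $\eta\to0$, Theorem 2 holds for these iterates, with the stated bounds for both the training loss and the population loss.

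## 5 Rank-One Networks under Spherically Symmetric Data

Theorem 2 does not say what follows the jump. We address this for the networks
$$W_1=q_1u^\top,\qquad W_k=b\,q_kq_{k-1}^\top\quad(2\le k\le N),\tag{4}$$
where the unit vectors $q_k$ are fixed, $q_N=1$, and $(u,b)\in\mathbb R^d\times\mathbb R$. Gradient descent preserves this family. It consists of the balanced networks of [1], with the scale of the first layer left free. The proof is in Appendix C.

**Theorem 3.** Let Assumption 1(a) hold with $\Sigma=I$. Let $N\ge3$, and fix any constant learning rate $\eta>0$. For Lebesgue-almost every initial $(u,b)$,
$$\limsup_nL(w(n))=\infty\qquad\text{or}\qquad\limsup_n\theta(n)\ge\pi/2.$$
In either case $\limsup_nL(w(n))\ge\ln2$.

**Remark 3.** A trajectory that avoids both alternatives, and is never exactly aligned, must settle at the edge of stability. We show that in this regime gradient descent expands a suitable volume faster than any polynomial, while only polynomial volume is available. Self-stabilization with bounded loss can therefore last forever only on a null set.

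## 6 Conclusion

At zero margin and depth at least three, a small constant learning rate does not make gradient descent follow gradient flow. Among polynomial schedules, decay like $n^{-(1/2-1/N)}$ is the slowest that prevents a large spike, even though the gradients contain no noise.

Our results assume exact arithmetic, and added noise may shorten the delay behind Theorem 2. Theorem 3 is proved only for the family (4), and it does not decide particular null subsets such as $\|u\|=|b|$. Extending it to all initializations, and extending Theorem 2 to nonlinear networks, remain open.

## A Missing Proofs in Section 3

**Proof of Proposition 1.** The singularities of $\ell$ are the odd multiples of $i\pi$. Hence $\ell$ is holomorphic within distance $2$ of the sector $|\arg z|\le\pi/4$. Within distance $1$ of the sector, $\ell$ and each of its derivatives are $O(e^{-|z|/2})$. Also,
$$L_0(w)=\tfrac12\mathbb E|w^\top x|-\tfrac12w^\top\mathbb E[yx]$$
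is convex and nonnegative, and it vanishes at $v$.

*Case (a).* Put $|w|_\Sigma=(w^\top\Sigma w)^{1/2}$. Then $L_0$ equals $\frac12\mathbb E|\tilde x_1|\,|w|_\Sigma$ minus a linear function. Its Hessian at $v$ therefore has kernel $\mathbb Rv$.

Next, $L_1(w)=\phi(|w|_\Sigma)$, where $\phi(t)=\mathbb E\,\ell(t|\tilde x_1|)$ is holomorphic in the sector. Let $f$ be the density of $\tilde x_1$. For $t=|t|e^{i\alpha}$ with $|t|\to\infty$,
$$t\phi(t)=2\int_0^\infty e^{i\alpha}\ell(e^{i\alpha}u)f(u/|t|)\,du\ \longrightarrow\ 2f(0)\int_0^\infty\ell(u)\,du=:\kappa_0,$$
uniformly in $|\alpha|\le\pi/4$. Here we use dominated convergence where $u/|t|$ is near $0$, exponential decay elsewhere, and a rotation of the contour. Cauchy's estimates then give, on the real axis,
$$t^{j+1}\phi^{(j)}(t)\to(-1)^jj!\,\kappa_0.\tag{5}$$
This proves part 2. Part 3 follows from the same formulas, since $L_0=O(\|\zeta\|^2/|R|)$ on that domain.

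*Case (b).* Let $f$ be the density of $x$. The density $f_u(t)$ of $u^\top x$ is smooth in $(u,t)\in S^{d-1}\times\mathbb R$. Hence $L_0$ is smooth off the origin, and $A=\int zz^\top f(0,z)\,dz\succ0$. Moreover,
$$L_1(w)=\frac1{\|w\|}K\Big(\frac w{\|w\|},\frac1{\|w\|}\Big),\qquad K(u,\epsilon)=\int\ell(|t|)f_u(\epsilon t)\,dt.$$
The function $K$ is smooth, which gives part 2 with $\kappa=K(v,0)>0$.

For small $r_0$, the number $y\,w^\top x$ lies within distance $1$ of $R|x_1|$. So $L$ is holomorphic and $|L|\le C/|R|$. Finally, both
$$\partial_RL(Rv)=\mathbb E[|x_1|\ell'(R|x_1|)]\quad\text{and}\quad\nabla_\zeta L(Rv)=\int_0^\infty\ell'(Rt)\int z\,[f(t,z)-f(-t,z)]\,dz\,dt$$
are $O(|R|^{-2})$, the latter because the inner integral is $O(t)$.

In both cases, suppose $L_0(u)=0$ for a unit vector $u\ne\pm v$. By convexity $L_0$ vanishes on the segment from $v$ to $u$, contradicting $A\succ0$. Clearly $L_0(-v)>0$. ∎

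**Proof of Lemma 1.** The chain rule gives $W_{k+1}^\top\nabla_{W_{k+1}}F=\nabla_{W_k}F\,W_k^\top$. So $W_{k+1}^\top W_{k+1}-W_kW_k^\top$ is constant along the flow. In one descent step it changes by $\Delta W_{k+1}^\top\Delta W_{k+1}-\Delta W_k\Delta W_k^\top$.

If $\operatorname{imb}$ is bounded and $\|W\|\to\infty$, every limit point of $W/\|W\|$ has zero imbalance. Since $d_N=1$, it has the form $W_k=N^{-1/2}q_kq_{k-1}^\top$, with predictor $N^{-N/2}q_0$. If $\theta\to0$, then $q_0=v$. Both remaining claims follow. ∎

**Proof of Lemma 2.** We have $\|\zeta\|/R=o(1)$, and hence $\|\zeta\|^2=o(1+\|\xi\|)$. Proposition 1 gives
$$\nabla L_0=(0,A\zeta/R)+O(\|\zeta\|^2/R^2),\qquad \nabla L_1=R^{-2}\big((-\kappa,g)+o(1)\big).$$
Therefore
$$\nabla L(w)=R^{-2}\big((-\kappa,A\xi)+o(1+\|\xi\|)\big).\tag{6}$$
On $\mathcal B$, direct computation gives $\nabla R=W$ and $JJ^\top=\operatorname{diag}(N,I)$. By homogeneity,
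$$JJ^\top=\rho^{2N-2}\big(\operatorname{diag}(N,I)+o(1)\big).\tag{7}$$
Thus $\Delta W=-\eta J^\top\nabla L$ has norm at most $C\rho\tau$. Taylor's formula yields
$$\Delta w=J\Delta W+O(R\tau^2)=\frac sR\big((N\kappa,-A\xi)+o(1+\|\xi\|)\big).$$
To conclude, use $\Delta\xi=R^+\Delta\zeta+\zeta\Delta R$ and $R^+/R=1+O(\tau)$. ∎

**Proof of Proposition 2.** The flow exists for all time because $\int\|\dot W\|^2dt\le F(W(0))$. Once the loss is below $\ln2$, the norm $\|w\|$ stays bounded below. By Lemma 1, so does $\|W_N\cdots W_2\|\ge\|w\|/\|W\|$. Since
$$\|\nabla_{W_1}F\|=\|W_N\cdots W_2\|\,\|\nabla L\|,$$
we get $\int\|\nabla L\|^2dt<\infty$. Along some sequence of times, therefore,
$$-v^\top\nabla L=\mathbb E\frac{|x_1|}{1+e^{y\,w^\top x}}\to0.$$
This forces $\|w\|\to\infty$. By Fatou's lemma it also forces $\theta\to0$, because every other direction misclassifies a set of positive probability. Along the sequence, $\operatorname{dev}\to0$ and $\|\xi\|=o(R^2)$.

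Divide (1) by $\eta$ and let $\eta\to0$. While $\operatorname{dev}$ is small and $\|\xi\|\ge1/2$, we obtain
$$\tfrac d{dt}\|\xi\|\le-c\rho^{N-2}\|\xi\|,\qquad\big|\tfrac d{dt}R^2\big|\le C\rho^{N-2}\|\xi\|.$$
Start at a late time of the sequence. Then $\|\xi\|$ reaches $[0,1/2]$ in finite time. Meanwhile $R^2$ changes by only $o(R^2)$, so $\operatorname{dev}$ stays small. The flow thus reaches $\|\xi\|\le1/2$ with $R$ as large as we wish.

After that, (1) keeps $\|\xi\|<1$, makes $R$ increase to infinity, and gives $\frac d{dt}\rho^{N+2}\to(N+2)\kappa$. The claim follows from $L\sim\kappa/R$ and $\theta=O(R^{-2})$. ∎

## B Missing Proofs in Section 4

**Proof of Lemma 3.** By the previous proof, the flow from any point of $\mathcal K$ satisfies $R>\underline R$ and $\|\xi\|<1$ at some time $T\ge1$. The same $T$ works on a compact neighborhood, and finitely many such neighborhoods cover $\mathcal K$.

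On one of them, let $n_0$ be the first index with $t_n\ge T$. Gradient descent is the Euler scheme of a locally Lipschitz vector field, so up to time $n_0$ it stays within $O(\eta)$ of the flow. Hence $W(n_0)\in\mathcal T$, with imbalance at most $B+1$. Each of these steps changes distances by a factor $1+O(\eta_n)$, which gives the bi-Lipschitz bound.

Inside $\mathcal T$, equation (1) shows that $\Delta(\rho^{N+2})\asymp\eta_n$, and that $\Delta(\rho^{N+2})/\eta_n\to(N+2)\kappa$ as $R\to\infty$. Summing gives (2), since $s_n/R_n^2=\eta_n\rho_n^{-N-2}$. Also,
$$\sum\|\Delta W\|^2\le C\sum_{n\ge n_0}\eta_n^2\,t_n^{-(2N+2)/(N+2)}\le C\eta.$$
So the imbalance stays below $B+2$, and only the constraint on $\xi$ can fail. ∎

**Proof of Theorem 1.** If $W(n)\in\mathcal T$ and $\lambda s_n\le1$, then (1) gives
$$\|\xi_{n+1}\|\le1-s_n\lambda_{\min}+s_n\lambda_{\min}/10\le1.\tag{8}$$
Since $\omega\le0$, we have $s_n\le C\eta^{2N/(N+2)}$. Thus $n_e=\infty$ for small $\eta$, and (2) gives the rates. ∎

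For Lemma 4 we need an almost invariant graph for a map
$$Y^+=Y+\varepsilon\Phi(Y,\chi),\qquad\chi^+=\chi+\Psi(Y,\chi).\tag{9}$$
The failure of a graph $\chi=h(Y)$ to be invariant is measured by
$$E[h](Y)=h(Y)+\Psi(Y,h(Y))-h\big(Y+\varepsilon\Phi(Y,h(Y))\big).$$

**Lemma 6** (after Neishtadt [18])**.** Let $\Phi,\Psi$ be holomorphic, real at real points, and bounded by $K$ on the ball of radius $1/K$ about a real point $(Y_*,\chi_*)$. Suppose that $S=-\partial_\chi\Psi(Y_*,\chi_*)$ satisfies $\|S^{-1}\|\le K$.

There are $r,\mu,C>0$, depending only on $K$, with the following property. If $\varepsilon$ and $\|\Psi(Y_*,\chi_*)\|$ are small enough in terms of $K$, then some holomorphic $h$, real at real points, satisfies
$$\|h-\chi_*\|+\|Dh\|\le C,\qquad\|\Psi(Y,h(Y))\|\le C\varepsilon,\qquad\|E[h]\|\le e^{-\mu/\varepsilon}$$
for $\|Y-Y_*\|\le r$.

*Proof.* Choose $r'$ so that $\|I+\partial_\chi\Psi\,S^{-1}\|\le1/4$ whenever $\|Y-Y_*\|,\|\chi-\chi_*\|\le r'$. The implicit function theorem gives $r\le r'/4$ and a function $h_0$ on the ball of radius $4r$ with $\Psi(Y,h_0(Y))=0$ and $\|h_0-\chi_*\|\le r'/2$.

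Let $B_j$ be the ball about $Y_*$ of radius $3r-jH\varepsilon$, where $H\ge\max\{1,2K\}$ is chosen below. On $B_0$ we have $\|E[h_0]\|\le C_1\varepsilon$. Define
$$u_j=S^{-1}E[h_j],\qquad h_{j+1}=h_j+u_j.$$
We claim that $\|E[h_j]\|\le C_1\varepsilon2^{-j}$ on $B_j$.

Assume this up to index $j$. Cauchy's estimate gives $\|Du_i\|\le2\sup_{B_i}\|u_i\|/(H\varepsilon)$ on $B_{i+1/2}$ for $i\le j$. Summing over $i$ shows that $\|Dh_j\|\le C$ on $B_{j+1/2}$, independently of $j$ and $H$. Also $\|h_{j+1}-h_0\|\le C\varepsilon$.

For $Y\in B_{j+1}$, the points $Y_i=Y+\varepsilon\Phi(Y,h_i(Y))$, $i=j,j+1$, lie in $B_{j+1/2}$. We have
$$E[h_{j+1}]=\big[Su_j+\Psi(Y,h_{j+1})-\Psi(Y,h_j)\big]+\big[h_j(Y_j)-h_j(Y_{j+1})\big]+\big[u_j(Y)-u_j(Y_{j+1})\big].$$
The three brackets are at most $1/4$, $C\varepsilon$ and $C/H$ times $\sup_{B_j}\|E[h_j]\|$, respectively. A large constant $H$ closes the induction. Take $h=h_j$ with $j=\lfloor r/(H\varepsilon)\rfloor$. ∎

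**Proof of Lemma 4.** All $o(1)$ terms refer to $\eta\to0$ and are uniform in the initialization. By (8), no exit occurs while $\lambda s_n\le1$. For fixed $\delta>0$ and $1\le\lambda s_n\le2-\delta$, we have $\|I-s_nA\|\le1-c_\delta$, while the error in (1) is $o(1)$. Hence $n_e\ge(1-o(1))n_*$.

*Step 1: rescaling.* Put $\varepsilon=1/n_*$ and $\Lambda=\sqrt{n_*}$, and define
$$X=W/\Lambda^{1/N},\qquad\sigma=(n+1)\varepsilon,\qquad Y=(X,\sigma),\qquad\chi=\zeta(X)/\varepsilon.$$
Then $\xi=R(X)\chi+A^{-1}g$. Gradient descent becomes
$$X^+=X-\varepsilon\bar\eta\sigma^{-\gamma}J(X)^\top\Gamma,\qquad\Gamma=\Lambda^2\nabla L\big(\Lambda R(X),\chi/\Lambda\big),$$
together with $\sigma^+=\sigma+\varepsilon$ and $\chi^+=\chi+(\zeta(X^+)-\zeta(X))/\varepsilon$.

Regard $\chi$ as an independent variable. This is a map of the form (9), with
$$\Psi=-\bar\eta\sigma^{-\gamma}J_\zeta J^\top\Gamma+O(\varepsilon).$$
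By Proposition 1(3) and Cauchy's estimate, $\nabla L(\Lambda R(X),0)=O(\Lambda^{-2})$, and the second derivatives of $L$ nearby are $O(\Lambda^{-1})$. So $\Gamma$, $\Phi$ and $\Psi$ are holomorphic and uniformly bounded for bounded $\chi$ and for $Y$ in a complex ball of fixed radius about $Y_*=Y_{n_e}$.

For bounded real $\chi$, Proposition 1(1,2) gives $\partial_\chi\Gamma=(0,A/R(X))+o(1)$. Together with (6) and (7), this shows that at the points $Y_n$ of the trajectory,
$$\Psi(Y_n,\chi)=-s_n\big(A\chi+g/R(X_n)\big)+o(1),\qquad\partial_\chi\Psi(Y_n,\chi)=-s_nA+o(1).$$

Apply Lemma 6 with $\chi_*=-A^{-1}g/R(X_{n_e})$, and put $e_n=\chi_n-h(Y_n)$. The variable $Y$ moves by $O(\varepsilon)$ per step. So $e_n$ is defined during the last $\delta_1n_*$ steps up to $n_e$, for a constant $\delta_1>0$. On that interval,
$$R(X_n)e_n=\xi_n+o(1),\qquad e_{n+1}=(I-\bar s_nA+o(1))e_n+O(e^{-\mu n_*}).\tag{10}$$

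*Step 2: the exit direction is strongly unstable.* On $[n_*/2,Mn_*]$, each eigenvalue of $\bar s_nA$ grows by between $c_1/n_*$ and $C_1/n_*$ per step. Put $s=\bar s_{n_e}$, and fix a sufficiently small constant $\beta>0$.

The $d$ intervals $(2+\beta^{j+2},2+\beta^j)$, $j=2,4,\dots,2d$, are disjoint. So one of them contains no eigenvalue of $sA$. For that $j$ put $\nu=\beta^j$. Split vectors as $e=e^u+e^c$, according to the eigenvalues of $sA$ that are at least $2+\nu$ and those that are at most $2+\beta^2\nu$.

Consider the last $\lfloor\beta\nu n_*\rfloor$ steps up to $n_e$. There $I-\bar s_nA$ expands the first subspace by at least $1+\nu/2$. On the second subspace its norm is at most
$$k_n=1+\beta^2\nu-c_1(n_e-n)/n_*\le1+\nu/4.$$
By (10), the inequality $\|e_n^u\|\ge\|e_n^c\|+e^{-\mu n_*/2}$ persists once it holds. Suppose it never holds in this window. Then
$$\|e^c_{n+1}\|\le(k_n+o(1))\|e^c_n\|+e^{-\mu n_*/2}.$$
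The product of the factors over the whole window is at most
$$\exp\big(n_*(\beta^3\nu^2-c_1\beta^2\nu^2/2+o(1))\big)=o(1).$$
Every partial product is at most $e^{2\beta^3\nu^2n_*}\le e^{\mu n_*/4}$. Thus $e_{n_e}=o(1)$, which contradicts $\|\xi_{n_e}\|>1$.

Consequently, at time $n_e$,
$$\|\xi^c\|\le2\|\xi^u\|,\qquad\|\xi^u\|\ge1/3.\tag{11}$$
In particular $\lambda s\ge2+\nu$, so $n_e>(1+c)n_*$.

*Step 3: the jump.* Fix a small constant $\delta_2>0$. Suppose that (11) holds at time $n$, that $0\le n-n_e\le\delta_2n_*$, and that $W(n)$ lies in the ball of radius $\delta_2\rho_{n_e}$ about $W(n_e)$. Then $\operatorname{dev}$, $\tau$ and $|s_n-s|$ are all $O(\delta_2)+o(1)$. Lemma 2 gives
$$\|\xi^+-(I-sA)\xi\|\le\nu\|\xi\|/20.$$
Hence (11) persists, and $\|\xi^u\|$ grows by a factor of at least $1+\nu/2$.

In the ball we have $\|\xi\|\le Cn_*$, so the trajectory leaves it within $C\ln n_*$ steps. Let $n$ be the last time before it leaves. The step bound in Lemma 2 and the geometric growth give
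$$\delta_2\le C\sum_{k=n_e}^n\frac{\|\xi_k\|}{n_*}\le C\frac{\|\xi_n\|}{n_*}.$$
Since $R_n^2\asymp n_*$, this yields $\|\zeta_n\|\ge cR_n$. ∎

**Proof of Lemma 5.** Work on one piece of $\mathcal K$. Call an initialization *surviving* if $n_e>Mn_*$. Let $G_n$ be the $n$th descent map, and let $d_W$ be the number of parameters. Fix $M_0$ so that $\lambda_{\min}\bar s_n\ge4$ for $n\ge M_0n_*$, and take $M>M_0$. Constants concerning times $n\le M_0n_*$ will not depend on $M$.

*Step 1: the derivative.* In $\mathcal T$ we have $\nabla L=O(R^{-2})$ and $\nabla^2L=\operatorname{diag}(0,A)/R+O(R^{-3})$. By (2), along surviving trajectories,
$$DG_n=I-\eta_nR^{-1}J_\zeta^\top AJ_\zeta+O(1/n).\tag{12}$$
The nonzero eigenvalues of the subtracted matrix are those of
$$S_n=\eta_nR^{-1}A^{1/2}J_\zeta J_\zeta^\top A^{1/2}=\bar s_nA+o(1).$$

Two surviving iterates with the same image under $G_n$ are within $C\rho_n/n$ of each other. On the segment between them, $\eta_n\|D^3F\|\le Cs_n/\rho_n$. Hence they coincide if the least singular value of $DG_n$ at either point exceeds $Cs_n/n$. We use this test for injectivity.

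*Step 2: only boundedly many steps are nearly singular.* Let $Z$ be the last $d-1$ columns of $W_1$. As a function of $W$, the matrix $S_n/\eta_n$ is homogeneous of degree $N-2$ and even in $Z$. Its derivative in $Z$ therefore vanishes on $\mathcal B$. On $\mathcal B$, the range of $J_\zeta^\top$ consists of changes of $Z$.

For $n\asymp n_*$, equations (2) and (6) now show that
$$\Delta W=\frac{1-\gamma}{(N+2)n}W+\big(\text{a change of $Z$ of size }O(\rho/n)\big)+o(\rho/n).$$
Including the change in $\eta_n$, we obtain
$$S_{n+1}-S_n=\frac1n\Big(\frac{(N-2)(1-\gamma)}{N+2}-\gamma\Big)S_n+o(1/n)=\frac\omega nS_n+o(1/n).$$
So from the time when $\lambda\bar s_n=1/2$ until $M_0n_*$, each ordered eigenvalue of $S_n$ increases by at least $c/n_*$ per step.

Let $m_i$ be the first time at which the $i$th eigenvalue exceeds $1$, and put $\delta_n=\min_i|n-m_i|$. By (12), the least singular value of $DG_n$ is at least $(c\delta_n-C)/n_*$ for $n_0\le n\le M_0n_*$.

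Fix the tuple $(m_1,\dots,m_{d-1})$, and let $E$ be the set of surviving initializations with that tuple. Call a step *critical* if $\delta_n\le C_2$, for a large constant $C_2$. There are boundedly many critical steps.

At every other step, $G_n$ is injective on the current image of $E$, and $|\det DG_n|\ge(c\delta_n/n_*)^{d_W}$. We may assume $cM_0\le1$. Each value of $\delta_n$ occurs at most $2d$ times, and $j!\ge(j/e)^j$. So any block of noncritical steps multiplies the volume by at least $e^{-Cn_*}$.

*Step 3: the critical steps.* Use the coordinates $X=W/\Lambda^{1/N}$. Then $G_n$ is a gradient step of size $\bar\eta\sigma^{-\gamma}\asymp1$ on the function
$$L_0(w(X))+\Lambda^{-1}L_1(\Lambda w(X)).$$
The iterates lie in a fixed truncated conic neighborhood of the rays through $\mathcal B$. On this neighborhood the first term is smooth and homogeneous of degree $N$. The second has $C^3$ norm $O(1/n_*)$.

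Along a ray, the matrix $t^{2-N}(I-DG_n(tX))$ is therefore $O(1/n_*)$-Lipschitz in $t$. By Weyl's inequality, so are its ordered eigenvalues $\mu_i(t)$. The eigenvalues of $DG_n(tX)$ are $t^{N-2}(t^{2-N}-\mu_i(t))$, and the bracket decreases at a rate bounded below. Hence the set where the least singular value is at most $a$ has volume at most $Ca$.

Given a set of volume $V$ in the neighborhood, take $a=V/(2C)$. On at least half of the set, the least singular value exceeds $a$. Cover the neighborhood by $O(a^{-d_W})$ cubes of side $ca$. One cube contains volume at least $ca^{d_W}V$ of this half. Since $DG_n$ is Lipschitz, $G_n$ is injective on that cube. The image of the set thus has volume at least $cV^{2d_W+1}$.

*Step 4: expansion.* Suppose that $E$ has volume at least $e^{-2n_*}$. By Lemma 3 and Steps 2 and 3, its image at time $\lceil M_0n_*\rceil$ has volume at least $e^{-C_3n_*}$ in the $X$ coordinates. Here $C_3$ does not depend on $M$.

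From then until $Mn_*$, Step 1 shows that each $G_n$ is injective on the image and that $|\det DG_n|\ge2$. The final volume is therefore at least
$$e^{-C_3n_*}\,2^{(M-M_0)n_*-2}.$$
By (2), the final image lies in a ball whose radius depends on $M$ but not on $\eta$. Choosing $(M-M_0)\ln2>C_3$ gives a contradiction for small $\eta$.

So each $E$ has volume less than $e^{-2n_*}$. There are $O(n_*^{d-1})$ tuples and finitely many pieces, which proves the lemma. ∎

**Proof of Theorem 2.** Take $M\ge2$ from Lemma 5. By Lemma 4, every trajectory has $n_e>(1+c)n_*$, so part 1 follows from (2).

Outside the exceptional set of Lemma 5, Lemma 4 gives a time with $\theta\ge c$ and $\|w\|\ge c\sqrt{n_*}$. Proposition 1(1) then gives $L\ge L_0\ge c\|w\|$. Finally, by Cauchy–Schwarz,
$$L_0(w)^2\le\|w\|^2\,\mathbb E\|x\|^2\,\mathbb P(y\,w^\top x<0),$$
which bounds the classification error from below. ∎

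**Proof of Corollary 1.** Let $\hat L$ be the empirical loss. Shrink $r_0$ so that $r_0\|x\|\le1$ almost surely. Consider the real ball $\|w\|\le n_*$ and the complex set $\{|R|\le n_*,\ |\arg R|\le r_0,\ \|\zeta\|\le r_0\}$.

On both sets, the derivatives of $w\mapsto\ell(y\,w^\top x)$ of orders one to four are uniformly bounded. Apply Hoeffding's inequality on an $n_*^{-3}$-net. With probability at least $1-n_*^Ce^{-c\sqrt{n_*}}$, the derivatives of $\hat L-L$ of orders one to three are $O(n_*^{-9/4})$ on both sets. Since $\hat L(0)=L(0)$, we also have $\hat L-L=O(n_*^{-5/4})$.

Absorb $\hat L-L$ into $L_1$. The proof of Theorem 2 uses only points with $\|w\|\le C\sqrt{n_*}$. At such points these errors are negligible relative to every bound in Proposition 1(2,3). The initial Euler approximation still converges to the population flow, and Lemma 1 holds for any loss. So the proofs of Lemmas 2–5 apply up to the time of the jump. ∎

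## C Missing Proofs in Section 5

**Proof of Theorem 3.** Here $\eta$ is fixed. In Steps 1–3, constants may depend on the trajectory, and $o(1)$ refers to $n\to\infty$.

By spherical symmetry,
$$L(w)=\lambda(\|w\|-v^\top w)+\phi(\|w\|),\qquad\lambda=\tfrac12\mathbb E|x_1|.$$
This is the integrated form of the gradient identity in [1, Lemma 1]. The function $\psi=-\phi'$ takes values in $(0,\lambda)$ and tends to $\lambda$ at $0$. We always evaluate it at $\|w\|$.

Put $m=N-1\ge2$ and $a=b^m$, so that $w=au$. On the family (4), gradient descent reads
$$\Delta u=-\eta a\nabla L,\qquad\Delta b=-\eta b^{m-1}u^\top\nabla L.$$
The vector $u$ stays in a fixed plane through $v$. Write $u=(p,z)$ in that plane, and put $r=\|u\|$. By polar coordinates in $v^\perp$, it suffices to prove the theorem for almost every $(p,z,b)\in\mathbb R^3$. Call the resulting map $G$.

Consider a trajectory with bounded loss, $\limsup\theta<\pi/2$, and $z_n\ne0$ for all $n$. Eventually $ap>0$ and $r\le C|p|$. The increment $\Delta p$ has the sign of $a$, so $a$ and $p$ eventually keep their signs. We may assume both are positive, using the symmetry $(u,b)\mapsto(-u,-b)$ if $m$ is odd. Define
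$$\alpha=\eta(\lambda-\psi)a/r,\quad P=p\,\Delta p,\quad Q=\alpha z^2,\quad U=\eta\lambda a(r-p),\quad V=\eta\phi(\|w\|).$$
Then $U+V=\eta L$, and direct computation gives
$$z^+=(1-\alpha)z,\qquad b\,\Delta b=P-Q,\qquad P=\frac prU+\frac{p^2}{r^2}\eta\|w\|\psi,\qquad Q\le2U.\tag{13}$$
Thus $P>0$ is bounded, and $Q\le CP$.

*Step 1: $p\to\infty$.* Otherwise $\sum(P+Q)<\infty$. We have $\Delta(b^2)=(P-Q)(2+\Delta b/b)$ and
$$|\Delta b/b|\le C\min\{|b|^{m-2},b^{-2}\}\le C.$$
So $b^2$ converges and $w$ is bounded. Then $P\ge ca$, which forces $b\to0$. But for small $\|w\|$,
$$P-Q=\eta\|w\|\big(\lambda\cos\theta-(\lambda-\psi)\big)>0.$$
Hence $|b|$ eventually increases, a contradiction.

*Step 2: $\alpha\to2$.* Let $H=\eta\lambda a/p$, so that $H\ge\alpha$. At late times with $H\ge1$, both $|b|$ and $\|w\|$ are large, and $\alpha\ge c$. At such times $z^2=Q/\alpha$ is bounded, $\alpha=H(1+o(1))$, and $H^+=H(1+o(1))$.

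If $1\le H\le4$, then $b^2=o(p^2)$, and therefore
$$\Delta\ln H=m\ln\Big(1+\frac{P-Q}{b^2}\Big)-\ln\Big(1+\frac P{p^2}\Big)\ge-\frac{2mQ}{b^2}.$$
Fix a small $\delta>0$. Consider a late run of consecutive times on which $H$ stays in $[1,2-\delta]$, or stays in $[2+\delta,4]$. Since $\Delta(z^2)=(\alpha-2)Q$, the sum of $Q$ over the run is at most $C/\delta$. So $H$ decreases by only $o(1)$ during the run. It follows that at late times $H$ cannot cross $[2+\delta,2+2\delta]$ or $[2-2\delta,2-\delta]$ downward.

If $H\ge2+2\delta$ at a late time, then $H\ge2+\delta$ forever. The nonzero variable $z$ then grows geometrically, although it is bounded. This is impossible.

If $H\le2-2\delta$ infinitely often, then $H\le2-\delta$ eventually, and hence $\sum Q<\infty$. From $\Delta(b^2)\ge2(P-Q)$ and $\Delta(p^2)\le CP$ we get $b^2\ge cp^2-C$. Then $H\ge cp^{m-1}\to\infty$, which is also impossible. Thus $H\to2$ and $\alpha\to2$.

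*Step 3: volume expands.* Now $|b|^m\asymp p$, $\|w\|\asymp p^2$ and $r/p\to1$. Equations (5) and (13) give
$$Q\sim2U\sim2z^2,\qquad P\sim U+V.$$
Since $c/p^2\le P\le C$, we have $cn^{1/4}\le p_n\le Cn^{1/2}$.

Let $T_n=\sum_{k<n}P_k/b_k^2$, with the sum starting at a late time. Because $b^2\le Cp$, we have $T_n\ge cp_n-C$. Also,
$$\sum_{k<n}\ln\Big(1+\frac{P_k-Q_k}{b_k^2}\Big)=\ln|b_n|+O(1)=o(T_n).$$
Therefore
$$\sum_{k<n}Q_k/b_k^2\sim T_n.\tag{14}$$

Differentiating the map in the variables $(p,z,b)$ and using (5) gives
$$DG=\begin{pmatrix}1+O(P/p^2)&O(|z|/p)&O(P/(p|b|))\\[2pt]O(|z|/p)&1-\alpha+O(P/p^2)&-(2m+o(1))z/b\\[2pt]O(P/(p|b|))&-(2+o(1))z/b&1-\dfrac{(m-1)U+(m+1+o(1))V}{b^2}\end{pmatrix}.$$
Use the measure $\mu=dp\,dz\,db/|z|$. Since $z^+=(1-\alpha)z$, the Jacobian of $G$ with respect to $\mu$ is
$$\frac{\det DG}{1-\alpha}=1+\frac{4mz^2-(m-1)U-(m+1)V+o(P)}{b^2}=1+\frac{(2m+1)Q-(m+1)P+o(P)}{b^2}.$$
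By (14), the product of these Jacobians is $\exp((m+o(1))T_n)$. This exceeds $\exp(n^{1/5})$ for large $n$. In addition, $|z_n|\ge e^{-n}$ for large $n$, because $|1-\alpha|\to1$.

*Step 4: such trajectories form a null set.* For an integer $K$, let
$$\Omega_K=\{p\ge p_K,\ |H-2|\le1/4,\ |z|\le K\},$$
with $p_K$ large. On $\Omega_K$, the increments of $p$ and $b$ tend to zero uniformly as $p_K\to\infty$. Two points of $\Omega_K$ with the same image therefore have nearly equal $p$ and $b$. On the segment joining them, $DG$ is within $1/2$ of $\operatorname{diag}(1,-1,1)$. Hence $G$ is injective on $\Omega_K$.

Let $E_{K,j}$ be the set of points whose forward orbit stays in $\Omega_K$ and which satisfy the following for all $n\ge j$:

- the $\mu$-Jacobian of $G^n$ is at least $\exp(n^{1/5})$;
- $p_n\le n$, $|b_n|\le n$ and $|z_n|\ge e^{-n}$.

The change of variables formula gives
$$e^{n^{1/5}}\mu(E_{K,j})\le\mu(G^nE_{K,j})\le C_Kn^3.$$
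So $E_{K,j}$ is null.

By Steps 1–3, every trajectory with bounded loss and $\limsup\theta<\pi/2$ eventually enters $\{z=0\}$, some $E_{K,j}$, or the image of some $E_{K,j}$ under the sign symmetry.

The map $G$ is analytic on each of the two components of $\{b\ne0,\ u\ne0\}$. Since $N\ge3$, we have $DG\to I$ at the origin. Hence $\det DG\ne0$ almost everywhere, and preimages of null sets under $G$ are null. The initial points of all these trajectories therefore form a null set. This proves the alternative.

Finally, suppose $L(w)\le\ln2-\delta$. Convexity gives $L(w)\ge\ln2-\lambda v^\top w$, so $\lambda v^\top w\ge\delta$. Also $\lambda(\|w\|-v^\top w)\le\ln2$. Hence $\cos\theta\ge\delta/(\delta+\ln2)$. So $\limsup_nL(w(n))<\ln2$ is incompatible with both alternatives. ∎
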